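\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{The least risk of the maximum likelihood estimator with respect to $\alpha$-divergence and the topology of the parameter space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\alpha$-divergence risk of the maximum likelihood estimator in a $p$-dimensional model is $p/(2n)+c_\alpha(\theta)/n^2+o(n^{-2})$. We ask how small $\max_\theta c_\alpha(\theta)$ can be among all models whose parameter space is a given closed manifold. For Kullback--Leibler divergence from the true distribution to the fitted one, the infimum is $-p/4+\sqrt{p/2}+O(1)$ whenever the manifold has no metric of positive scalar curvature. It is $-\infty$ if the manifold has such a metric, is $2$-connected, and has dimension at least five. In particular, the risk distinguishes the standard $9$-sphere from certain exotic ones. The same dichotomy holds for all $\alpha\ge1$ and $\alpha\le-3$. We also show that the multinomial model is the easiest one for $\chi^2$-divergence if and only if $p\le2$.
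\end{abstract}
\noindent
MSC(2020) \textit{Subject Classification}: Primary 62B11; Secondary 62F12, 53C21

\section{Introduction}
In all regular models with $p$ parameters, the $\alpha$-divergence risk of the maximum likelihood estimator (m.l.e.) starts with the same term $p/(2n)$. Sheena \cite{Sheena} computed the next term and proposed the expansion as a measure of how difficult a model is to specify. Once models are ranked in this way, two questions arise:\\
1. Is there an easiest model of a given dimension?\\
2. How easy can a model with a given parameter space be?

The multinomial model is a candidate for the first question, because its $n^{-2}$ term for $\chi^2$-divergence vanishes \cite[Example 1]{Sheena}. We will see that it is the easiest model when $p\le2$. For $p\ge3$ the $n^{-2}$ term has no lower bound at all.

For the second question we take the parameter space to be a closed manifold, as in inference on directions, phases or rotations, and we judge a model by its largest risk. The answer depends on whether the manifold admits a Riemannian metric of positive scalar curvature (p.s.c.). If it does not, as is the case for tori \cite{GL1,SY}, the difficulty has an explicit lower bound, and models of Student type nearly attain it. Among $2$-connected manifolds of dimension at least five there is no other obstruction to arbitrarily easy models.

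The closest statistical work is \cite{Sheena}, together with that of Komaki \cite{Komaki1} and Corcuera and Giummol\`e \cite{CG} on predictive distributions. Komaki \cite{Komaki2} related the global geometry of the Fisher metric to the existence of shrinkage priors. Curvature also enters the expansions of minimax regret \cite{MMC} and of the covariance of estimators \cite{AG}. Those papers fix the model. Here the model varies, and we know of no earlier result in which the smooth type of the parameter space alone bounds the second-order risk.

Our geometric methods have the following sources. The construction of easy models follows the scheme of Gromov and Lawson \cite{GL2} and Stolz \cite{Stolz}, in the form used by Labbi \cite{Labbi} for $2$-connected manifolds. Florit and Hanke \cite{FH} carried out this scheme for Euclidean immersions with $|\mathrm{II}|^2<|\tr \mathrm{II}|^2$, where $\mathrm{II}$ is the second fundamental form. The risk requires the stronger condition $2|\mathrm{II}|^2<|\tr \mathrm{II}|^2$, for which we prove the surgery theorem. Petrunin \cite{Petrunin} used the absence of p.s.c., together with a conformal change of metric, to bound the normal curvatures of tori. Our lower bounds use the same device.

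The framework is as follows. Let $\Theta$ be a connected smooth $p$-manifold, closed unless otherwise stated. A \textit{model on $\Theta$} is a family
\[
\mathcal P=\{f(x;\theta)\mid\theta\in\Theta\}
\]
of positive probability functions on a finite set $\mathfrak X$ of any size, such that $\theta\mapsto f(\cdot\,;\theta)$ is a smooth embedding. No further regularity conditions are then needed. Put
\[
D_\alpha[\theta_1:\theta_2]=\frac{4}{1-\alpha^2}\Bigl\{1-\sum_x f(x;\theta_1)^{(1-\alpha)/2}f(x;\theta_2)^{(1+\alpha)/2}\Bigr\},
\]
extended continuously to $\alpha=\pm1$. For an m.l.e.\ $\hat\theta$ based on $n$ independent observations, the risk is $ED_\alpha(\theta)=E_\theta\bigl[D_\alpha[\hat\theta:\theta]\bigr]$. For $\alpha=1$ the loss is the usual Kullback--Leibler loss $\sum_x f(x;\theta)\log\{f(x;\theta)/f(x;\hat\theta)\}$. For $\alpha=-3$ it is half the $\chi^2$-divergence. Our object of study is
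\begin{equation}\label{defC}
C_\alpha(\Theta)=\inf_{\mathcal P}\ \lim_{n\to\infty}n^2\Bigl\{\max_{\theta\in\Theta}ED_\alpha(\theta)-\frac p{2n}\Bigr\},
\end{equation}
where the infimum runs over all models on $\Theta$.

Section \ref{main} contains the main results, and Section \ref{examples} the examples that give the upper bounds. Appendix 1 collects the geometric preliminaries. The proofs of Theorems \ref{lower} and \ref{easy} are completed in Appendix 2.

We end this section with notation. Fix $\theta$, write $\av{\phi}=\sum_x\phi(x)f(x;\theta)$, and give functions on $\mathfrak X$ the inner product $\ip{\phi}{\psi}=\av{\phi\psi}$. Let $l_i$ and $l_{ij}$ be the derivatives of $\log f$, in coordinates for which the Fisher metric $g_{ij}=\av{l_il_j}$ equals $\delta_{ij}$ at $\theta$. Let $\mathcal N$ be the orthogonal complement of $1,l_1,\dots,l_p$. Define
\begin{align*}
&A_{ij},\ S_{ij}:\ \text{the projections of $l_{ij}$, $l_il_j$ onto $\mathcal N$},\qquad B_{ij}=A_{ij}+S_{ij},\\
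&a=\tr A,\qquad b=\tr B,\qquad s=\tr S=b-a,\\
&T_{ijk}=\av{l_il_jl_k},\qquad \tau_k=\sum_iT_{iik},\qquad \beta=\Bigl\langle\Bigl(\sum_il_i^2\Bigr)^2\Bigr\rangle .
\end{align*}
The tensors $A$ and $B$ are the second fundamental forms for the $e$- and $m$-connections \cite{Amari}. The scalar curvature $R$ and the operator $\dv$ refer to the Fisher metric. Inner products of tensors are summed over all indices. For vector-valued symmetric bilinear forms $K$ and $L$ we put
\[
[K,L]=2\ip KL+\ip{\tr K}{\tr L},\qquad W(K)=2|K|^2-|\tr K|^2 .
\]

\section{The Least Risk of M.L.E.}\label{main}
We first need the expansion of the risk in a form that displays $R$. A direct derivation is short and gives uniformity in $\theta$.

Write the members of $\mathcal P$ near $f=f(\cdot\,;\theta)$ as $f(1+h(t))$, where
\[
h(t)=\sum_it_il_i+w(t),\qquad w(t)=\tfrac12B(t,t)+O(|t|^3)\in\mathcal N .
\]
Modulo constants, the space of scores at the point $t$ has a basis $l_i+K_i(t)$ with
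\[
K_i(t)=\sum_jA_{ij}t_j+G_i(t)+O(|t|^3)\in\mathcal N,
\]
where $G_i$ is quadratic. Write the empirical distribution as $f(1+\sum_iu_il_i+v)$ with $v\in\mathcal N$, and put $\eta=|u|+|v|$. Since $\Theta$ is compact and embedded, every m.l.e.\ tends to $\theta$ as $\eta\to0$, uniformly in $\theta$.

The likelihood equations say that each score at $t$ has the same mean under the empirical distribution as under $f(1+h(t))$. That is,
\[
t_i=u_i+\ip{v-w(t)}{K_i(t)} .
\]
With the matrix $Q_{ij}=\ip v{A_{ij}}$, iteration gives
\[
t=u+Qu+Q^2u+\ip v{G(u)}-\tfrac12\ip{B(u,u)}{A(u,\cdot)}+O(\eta^4).
\]
At the m.l.e.\ we therefore have, up to $O(\eta^5)$,
\begin{align*}
\av{h^2}&=|u|^2+2\ip v{A(u,u)}+3|Qu|^2+2\sum_iu_i\ip v{G_i(u)}\\
&\qquad-\ip{B(u,u)}{A(u,u)}+\tfrac14|B(u,u)|^2,\\
\av{h^3}&=T(u,u,u)+3T(u,u,Qu)+\tfrac32\ip{S(u,u)}{B(u,u)},\\
\av{h^4}&=\Bigl\langle\Bigl(\sum_iu_il_i\Bigr)^4\Bigr\rangle .
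\end{align*}

Here $u_i$ is the sample mean of $l_i$, and $\ip v\phi$ is the sample mean of $\phi$ for $\phi\in\mathcal N$. So $u$ and $v$ are centred and uncorrelated. Their third moments are $n^{-2}$ times those of one observation, their fourth moments agree with the Gaussian ones up to $O(n^{-3})$, and $E_\theta[\eta^5]=O(n^{-5/2})$. The event that $\eta$ exceeds a fixed constant has exponentially small probability, and $h$ and the loss are bounded. Hence, up to $O(n^{-5/2})$,
\begin{align*}
E_\theta\av{h^2}&=p/n+n^{-2}\bigl\{2\ip AS+3|A|^2-[A,B]+\tfrac14[B,B]\bigr\},\\
E_\theta\av{h^3}&=n^{-2}\bigl\{|T|^2+\tfrac32[S,B]\bigr\},\qquad E_\theta\av{h^4}=3n^{-2}\beta .
\end{align*}
The loss equals
\[
\tfrac12\av{h^2}-\tfrac{\alpha+3}{12}\av{h^3}+\tfrac{(\alpha+3)(\alpha+5)}{96}\av{h^4}+O(\eta^5).
\]
Thus the coefficient $c_\alpha$ of $n^{-2}$ in the risk is given by
\begin{align}
24c_{-3}&=12|A|^2-12\ip ab+6|B|^2+3|b|^2,\label{raw1}\\
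24c_\alpha&=24c_{-3}-(\alpha+3)\bigl\{2|T|^2+3[S,B]-\tfrac34(\alpha+5)\beta\bigr\}.\label{raw2}
\end{align}
By \eqref{beta}--\eqref{divtau} in Appendix 1, these can be rewritten as
\begin{align}
24c_{-3}&=-12R+6|A|^2+3|b|^2+6\beta-3|T|^2-3|\tau|^2-6p,\nonumber\\
24c_\alpha&=24c_{-3}+(\alpha+3)\bigl\{|T|^2+\tfrac32|\tau|^2-3\dv\tau+\tfrac34(\alpha-3)\beta\bigr\}.\label{diff}
\end{align}
We have proved the following.

\begin{theo}\label{expansion}
Uniformly in $\theta$, $ED_\alpha(\theta)=p/(2n)+c_\alpha(\theta)/n^2+O(n^{-5/2})$, where, with $\omega=\frac34(\alpha^2-1)$,
\begin{equation}\label{key}
\begin{split}
24c_\alpha={}&-12R-3(\alpha+3)\dv\tau+\tfrac32(\alpha+1)|\tau|^2\\
&+\alpha|T|^2+\omega\beta+6|A|^2+3|b|^2-6p .
\end{split}
\end{equation}
In particular, $C_\alpha(\Theta)=\inf_{\mathcal P}\max_\theta c_\alpha(\theta)$.
\end{theo}

Formula \eqref{key} is a rearrangement of \cite[Theorem 1]{Sheena}. The quantity $\overset{e}{F}$ there equals $\dv\tau+|\tau|^2/2$, and the contracted $e$-curvature equals $\ip AB-\ip ab$. Our lower bounds use only \eqref{key} and Lemmas \ref{identities} and \ref{conformal}. They therefore apply also to smooth families on general sample spaces under the conditions of \cite{Sheena}.

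The first question is local, so in the next statement $\Theta$ need not be closed.

\begin{coro}\label{multinomial}
Suppose that $p\le2$, or that $\mathcal P$ is an exponential family or a mixture family. Then $c_{-3}\ge0$. Moreover, $c_{-3}\equiv0$ if and only if $\mathcal P$ has a sufficient statistic with $p+1$ values, that is, if it reduces to an open part of the multinomial model. For every $p\ge3$, on the other hand, there are models with $c_{-3}<0$ everywhere.
\end{coro}
\begin{proof}
Substituting $B=A+S$ in \eqref{raw1} gives
\begin{equation}\label{squares}
24c_{-3}=9W(A+S/3)+4|S|^2+4|s|^2 .
\end{equation}
If $p\le2$, then $W\ge0$ because $|\tr K|^2\le p|K|^2$. For an exponential family, $A=0$ and \eqref{raw1} equals $6|S|^2+3|s|^2$. For a mixture family, $B=0$ and it equals $12|S|^2$.

In each case $c_{-3}\equiv0$ forces $S\equiv0$. The span of $1,l_1,\dots,l_p$ is then an algebra, so it consists of the functions that are constant on the cells of a partition of $\mathfrak X$ into $p+1$ cells. There are finitely many partitions, so by continuity this one does not depend on $\theta$. Thus $f(x;\theta)/f(x';\theta)$ is free of $\theta$ for $x,x'$ in one cell, and the cell is a sufficient statistic. Conversely, such a statistic gives $A=B=0$. The last assertion follows from Theorem \ref{easy} below with $\Theta=S^p$.
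\end{proof}

We turn to the second question.

\begin{theo}\label{lower}
Suppose that $\Theta$ has no metric of p.s.c.
\begin{enumerate}
\item[(i)] For Kullback--Leibler loss,
\[
-\frac p4+\frac p{\sqrt{2p+16}}\ \le\ C_1(\Theta)\ \le\ -\frac p4+\sqrt{\frac p2}+O(1).
\]
The first inequality is an equality for the circle.
\item[(ii)] For $\alpha>1$,
\[
C_\alpha(\Theta)=\frac{\alpha^2-1}{32}\,p^2-\frac\alpha4\bigl(\alpha-\sqrt{\alpha^2-1}\bigr)p+O(1),
\]
and the remainder is nonnegative.
\item[(iii)] For $\alpha\le-3$,
\[
C_\alpha(\Theta)\ge\frac{\alpha^2-1}{32}\,p^2-\frac p4+\frac\alpha{24}\,p(p-1).
\]
In particular, $C_{-3}(\Theta)\ge p(p-1)/8$.
\end{enumerate}
The terms $O(1)$ are bounded by constants depending only on $\alpha$.
\end{theo}

The two bounds in (i) differ by $O(1)$. For the lower bounds see Section \ref{prooflower}, and for the upper bounds see Examples 1 and 2.

In the opposite direction, call a closed manifold \textit{pinched} if it has an immersion into some Euclidean space with $W(\mathrm{II})<0$ everywhere. The unit sphere $S^p$ has $W(\mathrm{II})=-p(p-2)$, so it is pinched for $p\ge3$. A closed spin manifold has a Hitchin invariant $\hat{\mathcal A}\in KO_p$, usually called the $\alpha$-invariant \cite{Hitchin}. Every $2$-connected manifold is spin.

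\begin{theo}\label{easy}
\begin{enumerate}
\item[(i)] If $\Theta$ is pinched, then $C_\alpha(\Theta)=-\infty$ for every $\alpha$.
\item[(ii)] A surgery of codimension at least four on a pinched manifold yields a pinched manifold.
\item[(iii)] If $\Theta$ is $2$-connected, $p\ge5$ and $\hat{\mathcal A}(\Theta)=0$, then $\Theta$ is pinched.
\end{enumerate}
\end{theo}

The proof is in Section \ref{proofeasy}. The value $-\infty$ is possible because the limit in \eqref{defC} is taken before the infimum.

\begin{coro}\label{classification}
Let $\Theta$ be $2$-connected with $p\ge5$, and let $\alpha\ge1$ or $\alpha\le-3$. The following are equivalent:
\begin{enumerate}
\item[(a)] $C_\alpha(\Theta)=-\infty$;
\item[(b)] some model on $\Theta$ is everywhere easier than the multinomial model, in the sense that $c_{-3}<0$;
\item[(c)] $\Theta$ has a metric of p.s.c.;
\item[(d)] $\hat{\mathcal A}(\Theta)=0$.
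\end{enumerate}
\end{coro}
\begin{proof}
By Theorem \ref{lower}, each of (a) and (b) implies (c). Fact F1 in Section \ref{facts} shows that (c) implies (d). By Theorem \ref{easy}, (d) implies (a) and (b).
\end{proof}

For general manifolds, p.s.c.\ does not suffice. From \eqref{diff}, \eqref{squares} and \eqref{beta},
\[
24c_1=9W(A+S/3)+2|s|^2+4|\tau|^2-12\dv\tau-2p(p+2).
\]
Integrating this over a closed surface gives $C_1\ge-2/3$, even for $S^2$.

Two matters remain open. We do not classify the manifolds with $C_\alpha=-\infty$ that are not $2$-connected. We also do not treat lower bounds for $-3<\alpha\le-1$, a range that contains the reverse Kullback--Leibler loss. For $|\alpha|<1$, Example 1 shows that there is no obstruction in large dimensions.

\section{Examples}\label{examples}
The first two examples are spherically symmetric location families on $\RR^p$. Such a family has $R=0$, $T=0$ and $g_{ij}=J\delta_{ij}$ for a constant $J$. The right-hand side of \eqref{key} becomes
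\begin{equation}\label{location}
24c_\alpha=\omega\beta+6|A|^2+3|b|^2-6p,
\end{equation}
where, in the Cartesian coordinates,
\[
J^2\beta=\Bigl\langle\Bigl(\sum_il_i^2\Bigr)^2\Bigr\rangle,\quad J^2(|A|^2+p)=\Bigl\langle\sum_{i,j}l_{ij}^2\Bigr\rangle,\quad J^2|b|^2=\av{(\Delta f/f)^2}.
\]
The next lemma moves these families to an arbitrary closed manifold.

\begin{lemma}\label{transplant}
Let $\phi>0$ be strictly decreasing on $[0,\infty)$, with $\phi(r)=O(r^{-p-\nu})$ for some $\nu>0$. Suppose that, for each $N$, the function $\log\phi(|x|)$ is smooth on $\RR^N$ and its derivatives of each positive order are bounded. Let $c_\alpha(\phi)$ be given by \eqref{location} for the density proportional to $\phi(|x-\theta|)$ on $\RR^p$. Then $C_\alpha(\Theta)\le c_\alpha(\phi)$ for every closed $p$-manifold $\Theta$.
\end{lemma}
\begin{proof}
Lemma \ref{identities} holds for all the families below, so $c_\alpha$ may be computed from \eqref{raw1} and \eqref{raw2}. It is thus a continuous function of the joint moments of degree at most four of the $l_i$ and $l_{ij}$, as long as $g$ is nondegenerate.

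Embed $\Theta$ in $\RR^N$ and dilate it to $\Theta_\lambda=\lambda\Theta$. For $x,\theta\in\Theta_\lambda$, let $f(x;\theta)=\phi(|x-\theta|)/Z(\theta)$ be a density with respect to volume. Let $\lambda\to\infty$ and choose any $\theta_\lambda\in\Theta_\lambda$. After a rigid motion, $\theta_\lambda=0$ and the tangent space there is $\RR^p$. Then $\Theta_\lambda\to\RR^p$ smoothly on bounded sets, and the part of $\Theta_\lambda$ in a ball of radius $r$ has volume $O(r^p)$, uniformly in $\lambda$. The mass outside radius $r$ is therefore uniformly $O(r^{-\nu})$. In graph coordinates, the first two $\theta$-derivatives of $\log\phi(|x-\theta|)$ are uniformly bounded. Hence $Z$, its first two derivatives and all the moments above converge to those of the location family. So $c_\alpha\to c_\alpha(\phi)$ uniformly on $\Theta_\lambda$.

Fix a large $\lambda$. The map $\theta\mapsto f(\cdot\,;\theta)$ is an embedding, since $g$ is nondegenerate and $\theta$ is the unique mode. Divide the sample space into finitely many small cells of positive volume. On each cell, replace $x$ in $\phi(|x-\theta|)$ by one point of the cell, and renormalize. As the mesh tends to zero, the new densities converge uniformly together with two $\theta$-derivatives. The cell probabilities thus eventually form a model on $\Theta$, and its $c_\alpha$ converges uniformly.
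\end{proof}

\noindent--\textit{Example 1}--

Take the multivariate Student family with $\nu>0$ degrees of freedom, so that $\phi(r)=(1+r^2)^{-k/2}$ with $k=p+\nu$. The variable $u=(1+r^2)^{-1}$ follows the beta distribution with parameters $(\nu/2,p/2)$, and
\begin{gather*}
\sum_il_i^2=k^2u(1-u),\qquad \sum_{i,j}l_{ij}^2=k^2u^2\{p-4u(1-u)\},\\
\Delta f/f=ku\{(k+2)(1-u)-p\}.
\end{gather*}
Beta moments give $J=k\nu/(k+2)$. With $\rho=(1+2/\nu)(1+2/k)$ and $d=(k+4)(k+6)$, they also give
\begin{gather*}
\beta=\frac{\rho\,p(p+2)k^2}{d},\qquad |A|^2=\rho p\Bigl\{1-\frac{4(\nu+4)}d\Bigr\}-p,\\
|b|^2=\frac{2\rho p\{2(k+6)+(\nu+4)(k-2)\}}d .
\end{gather*}
Consequently
\begin{equation}\label{student}
24c_\alpha(\phi)=\frac{\rho p}d\Bigl[\omega(p+2)k^2+6\{(k+6)^2+(\nu+4)(k-6)\}\Bigr]-12p .
\end{equation}

For $\alpha=1$, choose $\nu=\sqrt{2p}$. Then $|A|^2=2p/\nu+O(1)$ and $|b|^2=2\nu+O(1)$, so
\[
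24c_1(\phi)=-6p+12\sqrt{2p}+O(1).
\]
This is the upper bound in Theorem \ref{lower}(i). For instance, $\nu=20$ in \eqref{student} shows that every $100$-manifold without p.s.c.\ has $-18.20\le C_1\le-16.69$.

For $\alpha>1$, fix $w=\nu/k\in(0,1)$. Then
\[
\beta=p^2+2p(2w-1)^2/w+O(1),\qquad |b|^2=2pw+O(1),\qquad |A|^2=O(1).
\]
Since $4\omega+3=3\alpha^2$, we get
\[
24c_\alpha(\phi)=\omega p^2+2p\,(3\alpha^2w+\omega/w-3\alpha^2)+O(1).
\]
The choice $w=\sqrt{\alpha^2-1}/(2\alpha)$ gives the upper bound in Theorem \ref{lower}(ii).

Finally let $\nu\to0$ in \eqref{student}, so that $\rho\to\infty$. We find that $C_\alpha(\Theta)=-\infty$ for \emph{every} closed $p$-manifold as soon as
\[
(1-\alpha^2)\,p^2(p+2)>8(p^2+16p+12).
\]
So the obstruction, which holds in all dimensions for $\alpha=1$, fails in large dimensions for each $\alpha\in(-1,1)$.

\medskip
\noindent--\textit{Example 2}--

Let $p=1$ and $\phi(r)=(\cosh r)^{-\gamma}$. Now $u=(\cosh r)^{-2}$ follows the beta distribution with parameters $(\gamma/2,1/2)$. We have $l_{11}=-\gamma u$ and $\Delta f/f=\gamma^2-\gamma(\gamma+1)u$. It follows that
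\[
|A|^2=\frac2{\gamma(\gamma+3)},\qquad |b|^2=(\gamma+1)^2|A|^2,\qquad c_1(\phi)=\frac{3-\gamma}{4\gamma(\gamma+3)} .
\]
At $\gamma=3+3\sqrt2$ the last expression equals $-1/4+1/\sqrt{18}$, which is the lower bound in Theorem \ref{lower}(i). Hence $C_1(S^1)=(2\sqrt2-3)/12$.

\medskip
\noindent--\textit{Example 3}--

The standard sphere has $C_\alpha(S^9)=-\infty$ for all $\alpha$. By Fact F1 there is a smooth manifold $\Sigma^9$, homeomorphic to $S^9$, that has no metric of p.s.c. Theorem \ref{lower} gives
\[
C_1(\Sigma^9)\ge-\frac94+\frac9{\sqrt{34}}>-0.71,\qquad C_{-3}(\Sigma^9)\ge9 .
\]
The least difficulty thus depends on the smooth structure of the parameter space. Every model on $\Sigma^9$ is, at some parameter value, harder than the multinomial model for $\chi^2$-divergence.

\section{Appendix 1}
\subsection{Identities of Information Geometry}
\begin{lemma}\label{identities}
At every point of a model,
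\begin{align}
\beta&=p+|T|^2+|S|^2=p^2+|\tau|^2+|s|^2,\label{beta}\\
R&=\ip ab-\ip AB+\tfrac14(|T|^2-|\tau|^2),\label{gauss}\\
\dv\tau&=[S,B]-2\beta+|T|^2+\tfrac12|\tau|^2,\label{divtau}\\
2R+\dv\tau&=|b|^2+\ip ab-2|A|^2-\tfrac12|T|^2-2p.\label{null}
\end{align}
\end{lemma}
\begin{proof}
The Christoffel symbols of $g$ are $\av{l_{ij}l_k}+T_{ijk}/2$. In normal coordinates at $\theta$ we therefore have the orthogonal decompositions
\[
l_il_j=\delta_{ij}+\sum_kT_{ijk}l_k+S_{ij},\qquad l_{ij}=-\delta_{ij}-\frac12\sum_kT_{ijk}l_k+A_{ij}.
\]
The squared norms of the first decomposition and of its trace give \eqref{beta}.

The map $\theta\mapsto2\sqrt f$ is an isometric immersion into a sphere of radius $2$, with second fundamental form $\sqrt f\,(A+S/2)$. The Gauss equation gives
\[
R=p(p-1)/4+|a+s/2|^2-|A+S/2|^2 .
\]
By \eqref{beta}, this is \eqref{gauss}.

Differentiating $T_{iik}$ and using the two decompositions, we obtain
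\begin{align*}
\dv\tau&=\sum_{i,k}\av{2l_{ik}l_il_k+l_{kk}l_i^2+l_i^2l_k^2}\\
&=[A,S]-2p-p^2-|T|^2-\tfrac12|\tau|^2+\beta .
\end{align*}
By \eqref{beta}, $[S,S]=3\beta-2p-p^2-2|T|^2-|\tau|^2$, and \eqref{divtau} follows. For \eqref{null}, add twice \eqref{gauss} to \eqref{divtau}, and use $\ip{S-A}B=|S|^2-|A|^2$ and \eqref{beta}.
\end{proof}
The proof remains valid on any sample space on which we may differentiate under the integral sign.

\subsection{Scalar Curvature and Surgery}\label{facts}
Put $\kappa=(p-2)/(p-1)$ for $p\ge2$, and $\kappa=0$ for $p=1$. The following lemma is a standard consequence of the conformal method of Kazdan and Warner \cite{KW}.

\begin{lemma}\label{conformal}
If $\Theta$ has no metric of p.s.c., then for every metric and every vector field $Y$ there is a point at which $R+2\dv Y-\kappa|Y|^2\le0$.
\end{lemma}
\begin{proof}
For $p\le2$ we have $\kappa=0$ and $\int R\le0$, by the Gauss--Bonnet theorem when $p=2$. The claim follows by integration. Let $p\ge3$ and suppose that the expression is positive everywhere. For smooth $\psi\not\equiv0$, integration by parts gives
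\[
\int\Bigl(\frac4\kappa|\nabla\psi|^2+R\psi^2\Bigr)=\int\frac1\kappa|2\nabla\psi+\kappa\psi Y|^2+\int(R+2\dv Y-\kappa|Y|^2)\psi^2>0 .
\]
So the conformal Laplacian $-(4/\kappa)\Delta+R$ has a positive first eigenvalue. If $\psi>0$ is its first eigenfunction, then $\psi^{4/(p-2)}g$ has p.s.c., a contradiction.
\end{proof}

A surgery of codimension $q$ replaces an embedded $S^j\times D^q$ by $D^{j+1}\times S^{q-1}$. We quote four results.
\begin{enumerate}
\item[F1.] (Hitchin \cite{Hitchin}.) A closed spin manifold with p.s.c.\ has $\hat{\mathcal A}=0$. There are smooth manifolds homeomorphic to $S^9$ with $\hat{\mathcal A}\ne0$.
\item[F2.] (Stolz \cite{Stolz}.) A closed spin manifold with $\hat{\mathcal A}=0$ is spin bordant to the total space of a bundle over a closed, possibly empty, manifold, with fibre the quaternionic projective plane $\mathbb HP^2$ and structure group $PSp(3)$.
\item[F3.] (Labbi \cite[Lemma 4.2]{Labbi}; see also \cite[Proposition 3.4]{BL}.) If a closed $2$-connected manifold of dimension at least seven is spin bordant to $M$, then it is obtained from $M$ by surgeries of codimension at least four.
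\item[F4.] (Smale \cite{Smale}.) A closed $2$-connected manifold of dimension five or six is diffeomorphic to a standard sphere or to a connected sum of copies of $S^3\times S^3$.
\end{enumerate}

\section{Appendix 2: Complementary Proofs}
\subsection{Proof of the lower bounds in Theorem \ref{lower}}\label{prooflower}
Let $0\le y<3$, and put
\[
Y=\frac{3\alpha+9-y}{4(6-y)}\,\tau .
\]
Add to \eqref{key} $y$ times the left side minus the right side of \eqref{null}, and substitute $\beta=p^2+|\tau|^2+|s|^2$. The result is
\begin{align*}
24c_\alpha={}&\omega p^2-2(3-y)p-2(6-y)\bigl(R+2\dv Y-\kappa|Y|^2\bigr)\\
&+(\alpha+y/2)|T|^2+\mu|\tau|^2+U,
\end{align*}
where
\begin{align*}
\mu&=\frac34(\alpha+1)^2-\kappa\,\frac{(3\alpha+9-y)^2}{8(6-y)},\\
U&=\omega|s|^2+(6+2y)|A|^2-y\ip ab+(3-y)|b|^2 .
\end{align*}
By Lemma \ref{conformal}, every model on $\Theta$ has a point at which
\begin{equation}\label{master}
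24c_\alpha\ge\omega p^2-2(3-y)p+(\alpha+y/2)|T|^2+\mu|\tau|^2+U .
\end{equation}
It remains to choose $y$.

\medskip\noindent-\textit{Proof of (i)}-\\
Here $\omega=0$. Take $y=\sqrt{72/(p+8)}$, so that $y^2=4(6+2y)(3-y)/p$. Since $|A|^2\ge|a|^2/p$, we have $U\ge0$. Moreover,
\[
\frac{(12-y)^2}{8(6-y)}=3+\frac{y^2}{8(6-y)}\le3\,\frac{p+9}{p+8},\qquad \kappa\le\frac{p+8}{p+9},
\]
so $\mu\ge0$. Then \eqref{master} gives $c_1\ge-p/4+py/12$, as required.

\medskip\noindent-\textit{Proof of (ii)}-\\
Take $y=3\alpha\sqrt{\alpha^2-1}-3(\alpha^2-1)$. This is the positive root of $y^2=4\omega(3-2y)$. Hence $y<3/2$, $y^2<12\omega$, and
\[
U\ge\omega|s|^2+y\ip sb+(3-2y)|b|^2\ge0 .
\]
With $\delta=\alpha-1>0$, the inequality $\kappa\le1$ gives
\begin{align*}
8(6-y)\mu&\ge(72-18y)\delta+(27-6y)\delta^2-y^2\\
&\ge45\delta+18\delta^2-9\delta(2+\delta)>0 .
\end{align*}
The bound follows from \eqref{master}, because $3-y=3\alpha(\alpha-\sqrt{\alpha^2-1})$.

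\medskip\noindent-\textit{Proof of (iii)}-\\
Take $y=0$. Both $\mu$ and $\omega$ are at least
\[
\tfrac3{16}(\alpha-1)(3\alpha+5)=-\alpha+\tfrac1{16}(\alpha+3)(9\alpha-5)\ge-\alpha .
\]
By \eqref{beta},
\begin{align*}
\alpha|T|^2+\mu|\tau|^2+U&\ge-\alpha\bigl(|\tau|^2+|s|^2-|T|^2\bigr)\\
&=-\alpha\bigl(|S|^2-p(p-1)\bigr)\ge\alpha p(p-1).
\end{align*}
Inserting this in \eqref{master} finishes the proof. \qed

\subsection{Proof of Theorem \ref{easy}}\label{proofeasy}
-\textit{Proof of (i)}-\\
Let $\iota:\Theta\to\RR^N$ be an immersion with $W(\mathrm{II})<0$. This condition is open in the $C^2$ topology. By appending a small multiple of an embedding as extra coordinates, we may assume that $\iota$ is an embedding.

Identify $\RR^N$ isometrically with the functions of mean zero on $N+1$ equally likely points. For small $\epsilon>0$,
\[
f(\cdot\,;\theta)=\frac{1+\epsilon\,\iota(\theta)}{N+1}
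\]
is a model on $\Theta$. In fixed coordinates, $l_i=\epsilon\,\partial_i\iota+O(\epsilon^2)$ and $l_{ij}=\epsilon\,\partial_i\partial_j\iota+O(\epsilon^2)$. Passing to coordinates with $g_{ij}=\delta_{ij}$, we see that $T$, $S$ and $\beta$ stay bounded, while $\epsilon A$ and $\epsilon B$ tend to $\mathrm{II}$. By \eqref{raw1} and \eqref{raw2},
\[
24\epsilon^2c_\alpha\longrightarrow18|\mathrm{II}|^2-9|\tr\mathrm{II}|^2=9W(\mathrm{II})<0
\]
uniformly on $\Theta$. Hence $\max_\theta c_\alpha\to-\infty$. \qed

\medskip
The other two parts use the following observation on thin fibres.

\begin{lemma}\label{thin}
Let $F$ be a closed submanifold of a Euclidean space $V$ with $W(\mathrm{II})<0$, and let $K$ be a compact manifold, possibly with boundary. Let $\Psi$ be a smooth map from a neighbourhood of $K\times\{0\}$ in $K\times V$ to $\RR^N$. Suppose that at each $(x,0)$ the differential $d\Psi$ is injective, is isometric on $V$, and sends $T_xK$ and $V$ to orthogonal subspaces. Then for all small $\epsilon>0$ the restriction of $\Psi$ to $K\times\epsilon F$ is an immersion with $W(\mathrm{II})<0$.
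\end{lemma}
\begin{proof}
In local coordinates on $K$, consider the maps
\[
(w,u)\mapsto\epsilon^{-1}\{\Psi(x+\epsilon w,\epsilon u)-\Psi(x,0)\},\qquad u\in F.
\]
Their derivatives up to order two at $w=0$ converge to those of $d\Psi_{(x,0)}(w,u)$, uniformly in $x$ and $u$. The limit is the orthogonal product of a linear space with $F$, which has the same $W(\mathrm{II})$ as $F$. Dilations do not change the sign of $W(\mathrm{II})$.
\end{proof}

\noindent-\textit{Proof of (ii)}-\\
Let $M\to\RR^N$ be an immersion with $W(\mathrm{II})<0$. Let $\Sigma\cong S^j$ be the surgery sphere, of codimension $q\ge4$ in $M$. We may take its normal framing $e_1,\dots,e_q$ to be orthonormal. For small $z\in\RR^q$, put $\Phi(\sigma,z)=\exp_\sigma(\sum_iz_ie_i)$, regarded also as a point of $\RR^N$. We first draw out a thin neck, as in \cite{GL2}, and then close it.

\textit{The neck.} Take a plane curve $(r,t)$ with arclength $\ell$, and write $dr/d\ell=-\cos\vartheta$ and $dt/d\ell=\sin\vartheta$, where $0\le\vartheta\le\pi/2$. The points $(\Phi(\sigma,ru),t)$ with $u\in S^{q-1}$ form a hypersurface $M'$ of $M\times\RR$. Where $\vartheta>0$, put
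\[
m=q-1,\qquad \zeta=r^{-1}\sin\vartheta,\qquad d\vartheta/d\ell=\lambda\zeta .
\]
The shape operator of $M'$ in $M\times\RR$ is $-d\vartheta/d\ell$ along the curve. Along the distance tubes around $\Sigma$ it is $\sin\vartheta$ times the Hessian of $r$. Its eigenvalues are therefore $-\lambda\zeta$ once, $\zeta(1+O(r))$ in $m$ directions, and $\zeta\,O(r)$ in $j$ directions.

The second fundamental form $\mathrm{II}'$ of $M'$ in $\RR^{N+1}$ is the orthogonal sum of this form and the pullback of $\mathrm{II}$ under the projection to $M$. That projection only shortens the radial direction, by the factor $\cos\vartheta$, so it changes $W(\mathrm{II})$ by $O(\sin^2\vartheta)=O(r^2\zeta^2)$. For $0\le\lambda\le1/4$ we obtain
\[
W(\mathrm{II}')=W(\mathrm{II})+\zeta^2\bigl\{\lambda^2+2m\lambda-m(m-2)+O(r)\bigr\},
\]
where the constant in $O(r)$ does not depend on the curve. Since $m\ge3$, the expression in braces is at most $-23/16+O(r)$. Fix a small $r_1$ such that it is negative for $r\le2r_1$.

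Let $\vartheta=0$ and $t=0$ for $r\ge2r_1$. While $r$ decreases to $r_1$, raise $\vartheta$ smoothly to a constant $\vartheta_0>0$. If $\vartheta_0$ is small enough, $W(\mathrm{II}')<0$ on this part by continuity. From there on use the parameter $\xi\ge0$ with $d\xi=d\ell/r$. Choose a smooth nondecreasing function $\vartheta(\xi)$ that equals $\vartheta_0$ on $[0,L]$, has slope at most $\frac14\sin\vartheta_0$, and is eventually $\pi/2$. Then $0\le\lambda\le1/4$, and
\[
r(\xi)=r_1\exp\Bigl(-\int_0^\xi\cos\vartheta\Bigr).
\]
So $W(\mathrm{II}')<0$ throughout. The neck ends in a cylinder $\{(\Phi(\sigma,r_0u),t)\}$, and $r_0>0$ can be made arbitrarily small by increasing $L$.

\textit{The cap.} Let $\Sigma\times[0,2]$ be a collar of $D^{j+1}$, with the boundary at $t=0$. For large $N'$, the map $(\sigma,t)\mapsto(\Phi(\sigma,0),t)\in\RR^{N+1}$ extends to an immersion $\psi:D^{j+1}\to\RR^{N'}$. The frame $e_1,\dots,e_q$ extends from the collar to an orthonormal normal frame along $\psi$. Indeed, the normal bundle of the disc is trivial, and the Stiefel manifold of $q$-frames in $\RR^{N'-j-1}$ is $j$-connected for large $N'$.

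Let $\chi(t)$ be a smooth function that equals $1$ on $[0,1]$ and vanishes near $t=2$. Put
\[
\Psi(x,z)=\psi(x)+\sum_iz_ie_i(x)+\chi(t)\Bigl\{\Phi(\sigma,z)-\Phi(\sigma,0)-\sum_iz_ie_i(\sigma)\Bigr\},
\]
where $x=(\sigma,t)$ on the collar and the last term is zero elsewhere. The last term is $O(|z|^2)$, and $\Psi$ does not depend on $r_0$. By Lemma \ref{thin} with $F=S^{q-1}$, the map $\Psi$ immerses $D^{j+1}\times r_0S^{q-1}$ with $W(\mathrm{II})<0$ for small $r_0$. On $\Sigma\times[0,1]$ it equals $(\Phi(\sigma,z),t)$. After a translation in $t$, it therefore joins the neck smoothly. This gives the required immersion of the manifold obtained by the surgery. \qed

\medskip\noindent-\textit{Proof of (iii)}-\\
The manifolds $S^5$, $S^6$ and $S^3\times S^3$ are pinched, and a connected sum is a surgery of codimension $p$. With F4 and part (ii), this settles $p=5,6$.

Let $V$ be the space of quaternionic Hermitian $3\times3$ matrices, with inner product $\frac12\operatorname{Re}\tr(XX')$. The projections of rank one form a copy of $\mathbb HP^2$ in $V$. The group $PSp(3)$ acts orthogonally on $V$ by conjugation, and transitively on this copy. At $\diag(1,0,0)$ the tangent space consists of the off-diagonal blocks $x\in\mathbb H^2$. For $|x|=1$, differentiate $vv^*$ twice along $v=(\cos t,\,x\sin t)$. This gives
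\[
\mathrm{II}(x,x)=2\diag(-1,xx^*),\qquad |\mathrm{II}(x,x)|^2=4 .
\]
Averaging over the unit sphere of $\mathbb H^2=\RR^8$ gives $2|\mathrm{II}|^2+|\tr\mathrm{II}|^2=8\cdot10\cdot4=320$. Also $\tr\mathrm{II}=\diag(-16,8,8)$, which has squared norm $192$. Hence
\[
W(\mathrm{II})=320-2\cdot192=-64<0 .
\]

Now consider an $\mathbb HP^2$-bundle with structure group $PSp(3)$ over a closed manifold $K$. It lies in the associated vector bundle with fibre $V$. Embed $K$ in $\RR^{N_1}$, and embed the vector bundle in $K\times\RR^{N_2}$ by a map that is a linear isometry on each fibre. Lemma \ref{thin}, applied in finitely many local trivializations, shows that the total space of the $\mathbb HP^2$-bundle is pinched.

Finally let $p\ge7$. By F2, $\Theta$ is spin bordant to such a total space. The connected sum $M$ of $S^p$ with the components of this total space lies in the same bordism class, and it is pinched by part (ii). By F3, $\Theta$ is obtained from $M$ by surgeries of codimension at least four. By part (ii) again, $\Theta$ is pinched. \qed

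\begin{thebibliography}{99}
\bibitem{Amari} S. Amari. \textit{Differential-Geometrical Methods in Statistics}. Lecture Notes in Statistics 28, Springer, 1985.
\bibitem{AG} M. Amir and S. Ghosh. On higher-order geometric refinements of classical covariance asymptotics: an approach via intrinsic and extrinsic information geometry. arXiv:2604.12725.
\bibitem{BL} B. Botvinnik and M. Labbi. Highly connected manifolds of positive $p$-curvature. \textit{Trans. Amer. Math. Soc.} 366 (2014), 3405--3424. arXiv:1201.1849.
\bibitem{CG} J. M. Corcuera and F. Giummol\`e. On the relationship between $\alpha$ connections and the asymptotic properties of predictive distributions. \textit{Bernoulli} 5 (1999), 163--176.
\bibitem{FH} L. A. Florit and B. Hanke. Scalar positive immersions. arXiv:1910.06290.
\bibitem{GL1} M. Gromov and H. B. Lawson. Spin and scalar curvature in the presence of a fundamental group. I. \textit{Ann. of Math.} 111 (1980), 209--230.
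\bibitem{GL2} M. Gromov and H. B. Lawson. The classification of simply connected manifolds of positive scalar curvature. \textit{Ann. of Math.} 111 (1980), 423--434.
\bibitem{Hitchin} N. Hitchin. Harmonic spinors. \textit{Adv. Math.} 14 (1974), 1--55.
\bibitem{KW} J. L. Kazdan and F. W. Warner. Scalar curvature and conformal deformation of Riemannian structure. \textit{J. Differential Geom.} 10 (1975), 113--134.
\bibitem{Komaki1} F. Komaki. On asymptotic properties of predictive distributions. \textit{Biometrika} 83 (1996), 299--313.
\bibitem{Komaki2} F. Komaki. Shrinkage priors for Bayesian prediction. \textit{Ann. Statist.} 34 (2006), 808--819.
\bibitem{Labbi} M.-L. Labbi. Stability of the $p$-curvature positivity under surgeries and manifolds with positive Einstein tensor. \textit{Ann. Global Anal. Geom.} 15 (1997), 299--312.
\bibitem{MMC} B. Mera, P. Mateus and A. M. Carvalho. On the minmax regret for statistical manifolds: the role of curvature. arXiv:2007.02904.
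\bibitem{Petrunin} A. Petrunin. Gromov's tori are optimal. arXiv:2304.00886.
\bibitem{SY} R. Schoen and S.-T. Yau. On the structure of manifolds with positive scalar curvature. \textit{Manuscripta Math.} 28 (1979), 159--183.
\bibitem{Sheena} Y. Sheena. Asymptotic expansion of the risk of maximum likelihood estimator with respect to $\alpha$-divergence as a measure of the difficulty of specifying a parametric model -- with detailed proof. arXiv:1510.08226.
\bibitem{Smale} S. Smale. On the structure of 5-manifolds. \textit{Ann. of Math.} 75 (1962), 38--46.
\bibitem{Stolz} S. Stolz. Simply connected manifolds of positive scalar curvature. \textit{Ann. of Math.} 136 (1992), 511--540.
\end{thebibliography}
\end{document}
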